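# The Communication Cost of Nash Equilibrium Seeking in Large Price-Based Games: A Converse to the Aggregate Game Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which large energy consumption games can be solved with little communication. Each of $N$ users chooses a scalar consumption and has a private curtailment cost. The prices are public and may be arbitrary functions of the consumption profile, provided that each user's influence on each price is at most $1/N$. Let $K(\varepsilon)$ be the least number of additive aggregates through which the prices can be expressed, with error $\varepsilon$, by 1-Lipschitz functions. It is shown that the cost of deterministic Nash seeking is governed by $\log K$. For large $N$, a pure $\varepsilon$-Nash equilibrium can be found on every connected graph with $O(\varepsilon^{-8}\log^3N\,\log 2K(\varepsilon/10))$ bits per link. Conversely, for almost every placement of the users on a path, every deterministic protocol puts at least $\varepsilon^6\log K(10\varepsilon)/16-1$ bits on some link. If only the traffic between a fixed number of regions is counted, the factor $\log^3N$ disappears. This traffic is bounded independently of $N$, at every accuracy and for every division into regions, if and only if boundedly many aggregates suffice at every accuracy. The results are global and need no smoothness, convexity, monotonicity or uniqueness of the equilibrium. Local computation is not restricted.

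## I. INTRODUCTION

In price-based demand response, the price that a user faces depends on what the other users consume. Computing an equilibrium therefore requires communication, and a method scales to a large population only if the traffic on each link stays small.

Ye and Hu [1] obtained such a method by letting the price depend on the total consumption. Their users track this total with a consensus filter that sends two signals to each neighbor, whatever the size of the population. For heating, ventilation and air conditioning (HVAC) loads they take a price slope of order at most $1/N$, and they also study stubborn users whose consumption is fixed. Their work raises a basic question. Is the aggregate structure one convenient assumption among many, or is it forced by the demand for little communication? This paper answers the question for deterministic protocols and for all prices with the same $1/N$ scaling. Stubborn users are the main tool of the proof.

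**Related Work:** Seeking strategies for aggregate games exchange estimates of the aggregate [1], [2]. Strategies for general games usually exchange estimates of the whole action profile [3], including recent strategies for digital channels [4]. Bianchi and Grammatico [5] reduce this overhead when the coupling is sparse, and they describe scalability beyond aggregate games as largely open. These works give sufficient conditions.

Games with small individual influence have pure approximate equilibria [6]. When such a game has $k$ aggregates, an equilibrium can be found by searching a grid of aggregate values [7], [8], whose size is exponential in $k$. The communication lower bounds of [9], [10] concern worst-case games with private payoff tables, and do not give the cost of a specified price system. Abelson's rank bound [11] applies to a specified function, but it concerns exact computation with smooth messages. The closest results in spirit convert streaming algorithms and protocols into linear measurements [12], [13]. They rely on inputs that are added together, whereas here each coordinate has a single owner. We know of no earlier characterization of the fixed-accuracy cost of Nash seeking for each price system.

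The contributions of this paper are as follows.

- A converse to the aggregate game approach is proved. If a deterministic protocol finds $\varepsilon$-Nash equilibria with $b$ bits per link on a typical path, then the prices are within $10\varepsilon$, on the whole action space, of those of an aggregate game with $2^{O(\varepsilon^{-6}(b+1))}$ aggregates. The protocol only has to be correct for HVAC and stubborn users.
- A seeking strategy is designed whose load is logarithmic in the number of aggregates. It uses one collection pass and one broadcast, and it applies to nonconvex and nonmonotone games. The two bounds match up to powers of $1/\varepsilon$, a factor $\log^3N$ and a constant factor in the accuracy.
- The consensus filter of [1] is shown to be universal. Suppose that deterministic protocols of any kind have bounded interregional traffic at every accuracy, for all divisions into any fixed number of regions. Then this filter, with boundedly many signals per link, reaches an $\varepsilon$-Nash equilibrium on every connected graph for large $N$.

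Several tools are borrowed. They are compression by multiplicative weights [14], [15], hierarchical merging of summaries [16], purification by concentration [6], a regret inequality [17], and the cut-and-paste property of protocols [18].

Section II collects preliminaries and Section III states the problem. Section IV gives the seeking strategy, and Section V proves the converse and the resulting characterization. Section VI contains examples and Section VII concludes.

## II. PRELIMINARIES AND NOTATIONS

Throughout, $[N]=\{1,\dots,N\}$ with $N\ge2$, $\|\cdot\|$ is the maximum norm, and $\log$ has base 2. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### A. Game Theory

**Definition 1.** Let player $i\in[N]$ have action $l_i\in[0,1]$ and cost $C_i(l)$. A profile $l$ is a (pure) *$\varepsilon$-Nash equilibrium* if $C_i(l)\le C_i(a,l_{-i})+\varepsilon$ for all $i$ and all $a\in[0,1]$.

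### B. Graph Theory

Graphs are undirected, and $\mathcal N_i$ is the set of neighbors of $i$. A graph has *cutwidth* at most $w$ if its nodes can be ordered so that at most $w$ links leave each initial segment. A path has cutwidth 1. A tree of bounded degree has cutwidth $O(\log N)$, as one sees by removing a centroid and recursing.

### C. Dynamic Average Consensus

**Theorem 1** ([19]; see [1, Theorem 1]). On a connected graph, let $f_1,\dots,f_N\in\mathbb R^R$ be constant and let

$$
\dot D_i=-D_i-\sum_{j\in\mathcal N_i}(D_i-D_j)-\sum_{j\in\mathcal N_i}(\kappa_i-\kappa_j)+f_i,\qquad
\dot\kappa_i=\sum_{j\in\mathcal N_i}(D_i-D_j).\tag{1}
$$

From every initial state, the solution is bounded and each $D_i$ converges exponentially to $\frac1N\sum_jf_j$.

### D. Concentration

**Theorem 2** ([20]). Let $F$ be a function of at most $N$ independent random variables that changes by at most $b$ when one variable is changed. Then $\Pr(F-\mathbb EF>t)\le\exp(-2t^2/(Nb^2))$ for $t>0$.

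We also use Hoeffding's lemma: if $|g|\le1$, then $\ln\mathbb Ee^{\gamma g}\le\gamma\,\mathbb Eg+\gamma^2/2$.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

User $i$ chooses a consumption $l_i\in[0,1]$ and incurs the cost

$$
C_i(l)=V_i(l_i)+P_i(l)\,l_i .
$$

The price system $P=(P_1,\dots,P_N)$ is public. The curtailment cost $V_i:[0,1]\to\mathbb R\cup\{+\infty\}$ is known only to user $i$. It is lower semicontinuous and finite somewhere.

An *HVAC cost* equals $\nu(a-\hat a)^2$ on a closed interval and $+\infty$ outside it, where $\nu>0$ and $\hat a\in\mathbb R$. If the interval is a single point, the user is *stubborn*.

**Assumption 1.** For all $i$ and all $x,y\in[0,1]^N$,

$$
|P_i(x)-P_i(y)|\le\frac1N\sum_j|x_j-y_j| .
$$

This assumption is in force in the rest of the paper.

**Remark 1.** The HVAC model of [1] has a common affine price whose slope is at most a constant divided by $N-3$. It satisfies Assumption 1 after a change of units that does not depend on $N$. Here the prices may differ between users, and they need no symmetry or additive form.

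**Problem 1.** Given $P$, a connected graph on the users and $\varepsilon$, design a protocol that reaches an $\varepsilon$-Nash equilibrium for every cost profile $V=(V_1,\dots,V_N)$ with as little communication as possible.

A *protocol* is deterministic and runs in rounds. The messages and the final action of user $i$ depend on $V_i$ and on the messages that it has received. The protocol may depend on $P$, the graph and $\varepsilon$.

The *load* of a link is the logarithm of the number of different histories that occur on it as $V$ varies. Thus both directions, all rounds and any information carried by timing are counted. The load of a protocol is its largest link load.

We also consider users who are divided into $M$ *regions*, some possibly empty, and who can all talk to each other. The *interregional traffic* is the logarithm of the number of joint histories on the links between different regions.

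**Definition 2.** A *$k$-dimensional aggregate* is a map

$$
\sigma(l)=\frac1N\sum_jh_j(l_j),
$$

where each $h_j:[0,1]\to\mathbb R^k$ is 1-Lipschitz and $h_j(0)=0$. The *aggregate dimension* $K(\varepsilon)$ is the least $k\ge1$ for which there are such a $\sigma$ and 1-Lipschitz functions $p_i:\mathbb R^k\to\mathbb R$ with

$$
|P_i(l)-p_i(\sigma(l))|\le\varepsilon\qquad\text{for all } i \text{ and all } l\in[0,1]^N .
$$

Prices of the form $p_i(\sigma(l))$ define multidimensional aggregate games, as in [8]. The Lipschitz conditions refer to the maximum norm on $\mathbb R^k$. They prevent a whole profile from being encoded in the digits of one sum, and they allow $K$ to exceed $N$.

**Lemma 1.** If a $k$-dimensional aggregate satisfies

$$
P_i(x)-P_i(y)\le\|\sigma(x)-\sigma(y)\|+2\varepsilon\qquad\text{for all } i,x,y,
$$

then $K(\varepsilon)\le k$. In particular, $K(\varepsilon)\le2^N$ for all $\varepsilon\ge0$.

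*Proof:* Use McShane's formula $p_i(s)=\varepsilon+\inf_y\{P_i(y)+\|s-\sigma(y)\|\}$. This function is 1-Lipschitz. Taking $y=x$ gives $p_i(\sigma(x))\le P_i(x)+\varepsilon$, and the hypothesis gives $p_i(\sigma(x))\ge P_i(x)-\varepsilon$. For the last claim, take the $2^N$ coordinates $\frac1N\sum_j\pm l_j$ and use Assumption 1. $\square$

## IV. NASH SEEKING STRATEGY DESIGN AND ANALYSIS

In this section, a short public list of price proposals is constructed, at least one of which is self-consistent whatever the private costs are. The users then test all proposals at once by sending compressed sums.

### A. Game Analysis

The first lemma is a form of the multiplicative weights argument of [14], [15].

**Lemma 2.** Let $Z$ be a finite set, let $A$ be a set of users, and let $f_j:Z\to[-1,1]^R$ for $j\in A$. Put $\mathcal S_A=\sum_{j\in A}\operatorname{conv}f_j(Z)$. For every $\gamma>0$ there is a set $\mathcal E_A\subset\mathcal S_A$ with

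$$
\log|\mathcal E_A|\le2\gamma^{-2}\ln|Z|\,\log(2R+1)
$$

such that every point of $\mathcal S_A$ is within $\gamma|A|$ of a point of $\mathcal E_A$.

*Proof:* Write the given point as $\sum_j\mathbb E_{\alpha_j}f_j$, where the $\alpha_j$ are distributions on $Z$. Start with uniform distributions $\beta_j$.

Suppose that $\sum_j\mathbb E_{\beta_j}f_j$ is farther than $\gamma|A|$ from the point. Then some coordinate and sign give functions $g_j$, the corresponding signed coordinates of the $f_j$, with

$$
\sum_j(\mathbb E_{\alpha_j}g_j-\mathbb E_{\beta_j}g_j)>\gamma|A| .
$$

Replace each $\beta_j$ by the distribution proportional to $\beta_je^{\gamma g_j}$. By Hoeffding's lemma, the total relative entropy $\sum_j\mathrm{KL}(\alpha_j\|\beta_j)$ changes by

$$
\sum_j\big(\ln\mathbb E_{\beta_j}e^{\gamma g_j}-\gamma\,\mathbb E_{\alpha_j}g_j\big)<-\gamma^2|A|/2 .
$$

This total is nonnegative and is initially at most $|A|\ln|Z|$. Hence the procedure stops after at most $2\gamma^{-2}\ln|Z|$ steps. Its final point is determined by the sequence of signed coordinates, and there are $2R$ choices at each step. Let $\mathcal E_A$ be the set of all final points. $\square$

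For the rest of this section, fix $\varepsilon\in(0,1/2]$ and suppose that

$$
\varepsilon^2N\ge100\ln(2N).\tag{2}
$$

Put

$$
q=\lceil9/\varepsilon\rceil,\qquad\eta=1/q,\qquad k=K(\varepsilon/10),\qquad\Lambda=\log 2k .
$$

Then $\varepsilon/10\le\eta\le\varepsilon/9$ and $1/N\le\eta$. By moving the term $P_i(0)l_i$ into $V_i$, we may assume that $P_i(0)=0$, so that $|P_i|\le1$. Take $\sigma$, $h_j$ and $p_i$ from Definition 2, and clip $p_i$ to $[-1,1]$.

Let $\Pi=\eta\mathbb Z\cap[-1,1]$ be a grid of prices and $\Gamma=\eta\mathbb Z\cap[0,1]$ a grid of consumptions. For each $z\in\Pi$, user $i$ fixes a minimizer $r_i(z)$ of $V_i(a)+za$. Adding the optimality inequalities at two prices shows that $r_i$ is nonincreasing.

The *type* $\tau_i:\Pi\to\Gamma$ of user $i$ is $r_i$ rounded down to the grid. It belongs to the set $\mathcal T$ of nonincreasing maps from $\Pi$ to $\Gamma$, and $|\mathcal T|=\binom{3q+1}{q}\le2^{3q+1}$. For $\pi\in\Pi^N$, write $r(\pi)=(r_i(\pi_i))_i$ and $\tau(\pi)=(\tau_i(\pi_i))_i$.

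The profile $l=r(\pi)$ is an $\varepsilon$-Nash equilibrium whenever

$$
\|P(\tau(\pi))-\pi\|\le7\eta.\tag{3}
$$

Indeed, (3) and Assumption 1 give $|P_i(l)-\pi_i|\le8\eta$. By the optimality of $l_i$ at the price $\pi_i$,

$$
C_i(l)-C_i(a,l_{-i})\le(P_i(l)-\pi_i)(l_i-a)+\big(P_i(l)-P_i(a,l_{-i})\big)a\le8\eta+\frac1N\le\varepsilon .
$$

Call a pair $(s,\pi)\in\mathbb R^k\times\Pi^N$ a *proposal* if $|\pi_i-p_i(s)|\le\eta$ for all $i$. Its *residual* is $\|\sigma(\tau(\pi))-s\|$. A proposal with residual at most $5\eta$ satisfies (3), because $|P_i-p_i\circ\sigma|\le\eta$ and $p_i$ is 1-Lipschitz.

**Lemma 3.** If $\ln2k\le\eta^2N$, there is a list $\mathcal L$ of proposals with $\log|\mathcal L|=O(\eta^{-5}\Lambda)$ such that, for every $\tau\in\mathcal T^N$, some proposal in $\mathcal L$ has residual at most $3\eta$.

*Proof:* Let $\mathcal S=\frac1N\sum_j\operatorname{conv}h_j(\Gamma)$. By Lemma 2, it has an $\eta^2$-net $\mathcal E\subset\mathcal S$ with $\log|\mathcal E|=O(\eta^{-5}\Lambda)$. For $s\in\mathcal S$ and $u\in[0,1)^N$, define

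$$
\pi_i(s,u)=\eta\lfloor p_i(s)/\eta+u_i\rfloor .
$$

Then $(s,\pi(s,u))$ is a proposal.

Fix $\tau$, let $u$ be uniform, and put $\Phi(s)=\mathbb E\,\sigma(\tau(\pi(s,u)))$. This map sends $\mathcal S$ into $\mathcal S$. The vector $\mathbb E\,h_j(\tau_j(\pi_j(s,u)))$ is the piecewise linear interpolation of $h_j\circ\tau_j$ between the points of $\Pi$, evaluated at $p_j(s)$. Hence $\Phi$ is $(1/\eta)$-Lipschitz.

By Brouwer's theorem, $\Phi$ has a fixed point. A net point $s_\tau\in\mathcal E$ within $\eta^2$ of it satisfies

$$
\|\Phi(s_\tau)-s_\tau\|\le\eta+\eta^2\le2\eta .
$$

By Theorem 2, the residual of $(s_\tau,\pi(s_\tau,u))$ exceeds $3\eta$ with probability at most $2ke^{-2\eta^2N}\le e^{-\eta^2N}$.

Draw $J=\lfloor\eta^{-2}\ln|\mathcal T|\rfloor+1$ independent vectors $u^1,\dots,u^J$. For a given $\tau$, all of them fail with probability less than $|\mathcal T|^{-N}$. Some draw therefore contains a successful vector for every $\tau$. Fix that draw and list the proposals $(s,\pi(s,u^t))$ for $s\in\mathcal E$ and $t\le J$. $\square$

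### B. Nash Equilibrium Seeking

**Theorem 3.** Suppose that Assumption 1 and (2) hold, with $\varepsilon\in(0,1/2]$. Let $k=K(\varepsilon/10)$ and $\Lambda=\log2k$. A pure $\varepsilon$-Nash equilibrium can be reached for every cost profile in each of the following ways.

(a) For every division into $M$ regions, by a protocol with interregional traffic $O(M\varepsilon^{-8}\Lambda)$.

(b) On every connected graph, by a protocol with load

$$
O\big(\varepsilon^{-8}\min\{\Lambda\log^3N,\ \sqrt{N\Lambda}\}\big).
$$

(c) If also $\varepsilon^2N\ge100\ln2k$, on every connected graph by the filter (1) with $R=(2k)^{O(\varepsilon^{-5})}$. From every initial state, the actions equal a fixed $\varepsilon$-Nash equilibrium after a finite time.

*Proof:* Suppose first that $\ln2k\le\eta^2N$, which is always true in (c). Take $\mathcal L$ from Lemma 3. Put $R=k|\mathcal L|$ and

$$
f_j(\tau_j)=\big(h_j(\tau_j(\pi_j))\big)_{(s,\pi)\in\mathcal L}\in[-1,1]^R .
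$$

The average $\bar f=\frac1N\sum_jf_j(\tau_j)$ lists $\sigma(\tau(\pi))$ for all proposals.

It suffices for one user, the root, to learn $\bar f$ within $\eta$. The root then finds a proposal with estimated residual at most $4\eta$, hence true residual at most $5\eta$. It broadcasts the index of this proposal, and each user plays $r_i(\pi_i)$.

Apply Lemma 2 with $Z=\mathcal T$. The nets $\mathcal E_A$ are public, and a net point can be named with

$$
O(\gamma^{-2}\eta^{-6}\Lambda)\ \text{bits}.\tag{4}
$$

*Regions.* Each nonempty region $A$ collects its types and sends the root a net point within $\eta|A|$ of $\sum_{j\in A}f_j(\tau_j)$. The errors add up to at most $\eta N$. By (4) with $\gamma=\eta$, this proves (a).

*Graphs.* A depth-first tour of a spanning tree uses each link at most twice. Number the users in the order of their first visits. Put $H=\lceil\log N\rceil$ and $\gamma=\eta/H$, and consider the dyadic intervals of this order, truncated at $N$.

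The last user of each interval $A$ will hold a point of $\mathcal S_A$. For a singleton, this point is $f_j(\tau_j)$, named by $\tau_j$. For a larger interval, the last user obtains the points of its two halves, adds them, and rounds the sum to $\mathcal E_A$. This is possible because $\mathcal S_{A'}+\mathcal S_{A''}=\mathcal S_{A'\cup A''}$ for disjoint $A'$ and $A''$.

Each of the $H$ levels adds a total error of at most $\gamma N$, so user $N$ learns $\bar f$ within $\eta$. The messages of one level travel along disjoint parts of the tour. Each link therefore carries at most $2H$ messages of size (4), followed by the broadcast. This gives the first bound in (b).

For the second bound, cut the order into $M=\lceil\sqrt{N/\Lambda}\rceil$ nearly equal intervals. Collect the types within each interval along the tour, and then proceed as in (a). The load is $O(\eta^{-1}\lceil N/M\rceil+M\eta^{-8}\Lambda)$. Since $\Lambda\le N+1$, this is $O(\eta^{-8}\sqrt{N\Lambda})$.

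*Consensus.* Only finitely many residuals occur as $\tau$ and the proposal vary. Choose a public threshold $\vartheta\in(3\eta,4\eta)$ different from all of them. Run (1) with inputs $f_i(\tau_i)$. At each time, user $i$ computes the residuals with $D_i$ in place of $\bar f$. It responds to the first proposal whose computed residual is below $\vartheta$, and plays $r_i(0)$ if there is none.

By Theorem 1, all these comparisons are correct after a finite time. From then on, all users respond to the same proposal, whose residual is below $4\eta$. This proves (c).

It remains to prove (a) and (b) when $\ln2k>\eta^2N$, so that $N<\eta^{-2}\Lambda$. In this case the root collects all types and returns a vector $\pi$ satisfying (3). This costs $O(N/\eta)$ bits, which is within all the stated bounds.

To see that such a $\pi$ exists, put $\pi_i(z,u)=\eta\lfloor z_i/\eta+u_i\rfloor$ for $z\in[-1,1]^N$, with $u$ uniform. The continuous map $z\mapsto\mathbb E\,P(\tau(\pi(z,u)))$ has a fixed point $z$. By (2), $2Ne^{-2\eta^2N}<1$. Theorem 2 therefore gives a vector $u$ with $\|P(\tau(\pi(z,u)))-z\|\le\eta$. Since $\|\pi(z,u)-z\|\le\eta$, inequality (3) follows. $\square$

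## V. A CONVERSE FOR HVAC SYSTEMS WITH STUBBORN PLAYERS

### A. Certificates

The converse uses only one property of a seeking strategy, which is isolated here.

**Definition 3.** Fix a division into regions. An *$\varepsilon$-certificate system* with $W$ labels assigns, to each label $\omega$ and each region $A$, a set of accepted pairs $(V_A,l_A)$ of HVAC costs and actions of that region. It must have two properties.

1. For every HVAC cost profile $V$, there are $l$ and $\omega$ such that every region accepts its part of $(V,l)$ under $\omega$.
2. Whenever all regions accept their parts of $(V,l)$ under one label, $l$ is an $\varepsilon$-Nash equilibrium for $V$.

A protocol with interregional traffic $\log W$ gives such a system. The labels are the joint histories on the interregional links. A region accepts a pair if the pair occurs in some run with that history. If each region takes its costs from a different run with the same history, induction on the rounds shows that the history and the actions of each region are unchanged [18]. This is property 2.

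**Remark 2.** Continuous-time strategies that tolerate small errors are also covered. Let each user's dynamics depend on its own cost, its own state and the signals it receives. Let its action and outgoing signals depend on its cost and state. Suppose that $b$ real signals cross between regions, and that every cost profile has a rest point at which they lie in $[-1,1]$. Suppose also that every rest point gives an $\varepsilon$-Nash equilibrium, even if these signals are received with constant errors of size at most $\gamma$.

Cover $[-1,1]^b$ by cubes of side $\gamma$ and use them as labels. A region accepts the costs and actions of any rest state of its own whose incoming and outgoing crossing signals agree with the cube. This is a certificate system with $\log W\le b\log\lceil2/\gamma\rceil$.

### B. Necessity of the Aggregate Structure

The idea is the following. If many aggregates are needed, there are many pairs of profiles with large price gaps whose differences largely cancel when averaged. A system with few labels treats $M$ of these pairs alike. Giving each region a different one of them performs the averaging, so the price gap shrinks. Yet a single user cannot notice the change, and it behaves as if the gap were still large.

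**Theorem 4.** Suppose that Assumption 1 holds. Let $\varepsilon\in(0,1/2]$ and $M=\lceil\varepsilon^{-2}\rceil$. Assign the users to $M$ regions independently and uniformly at random. With probability at least $1-e^{-\varepsilon^2N/4}$, every $\varepsilon$-certificate system for the resulting division satisfies

$$
\log W\ge\frac{\varepsilon^4}{16}\log K(10\varepsilon)-\log\frac2\varepsilon.\tag{5}
$$

The system may be chosen after the division is known.

*Proof:* Put $L=\log K(10\varepsilon)$. If $L\le16\varepsilon^{-4}$, the right side of (5) is not positive and there is nothing to prove. Otherwise Lemma 1 gives $N\ge L>16\varepsilon^{-4}$. Since $M\le2\varepsilon^{-2}$, it follows that

$$
M/N\le\varepsilon/8.\tag{6}
$$

Let $n=\lfloor2^{\varepsilon^2L/(4M)}\rfloor$. Then

$$
n^M<K(10\varepsilon),\qquad n^M\le e^{\varepsilon^2N/4}.\tag{7}
$$

*Step 1: Test profiles.* We construct profiles $x^t,y^t$ and users $i_t$ for $t=1,\dots,n$, before the regions are drawn. Give $[N]\times[0,1]$ the uniform probability measure, with inner product $\langle\cdot,\cdot\rangle$ and $L^1$ norm $\|\cdot\|_1$. To the pair $(x^t,y^t)$ attach the function

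$$
v_t(j,a)=\mathbf 1[a<x^t_j]-\mathbf 1[a<y^t_j] .
$$

For a set $S$ of indices already constructed, define

$$
\psi_S=\operatorname{clip}_{[-1,1]}\Big(\frac1{\sqrt M}\sum_{t\in S}v_t\Big),\qquad
\sigma_S(l)=\frac1N\sum_j\int_0^{l_j}\psi_S(j,a)\,da .
$$

Each $\sigma_S$ is a one-dimensional aggregate, and $\sigma_S(x^t)-\sigma_S(y^t)=\langle\psi_S,v_t\rangle$.

At stage $t$, there are at most $n^{M-1}$ sets $S\subset[t-1]$ with $|S|<M$, including the empty set. By (7), this number is less than $K(10\varepsilon)$. The aggregate with coordinates $\sigma_S$ must therefore violate the hypothesis of Lemma 1 at accuracy $10\varepsilon$. Hence $x^t$, $y^t$ and $i_t$ can be chosen so that

$$
g_t:=P_{i_t}(x^t)-P_{i_t}(y^t)>\langle\psi_S,v_t\rangle+20\varepsilon
\quad\text{for all } S\subset[t-1] \text{ with } |S|<M.\tag{8}
$$

*Step 2: Cancellation.* Let $T=\{t_1<\dots<t_M\}\subset[n]$, and let $t^*$ be the first index in $T$ at which $g_t$ is largest. We claim that

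$$
\Big\|\frac1M\sum_{t\in T}v_t\Big\|_1\le g_{t^*}-19\varepsilon.\tag{9}
$$

The argument is a standard regret bound [17]. Define $\phi$ by $\phi(0)=0$ and $\phi'(z)=\operatorname{clip}_{[-1,1]}(z/\sqrt M)$. For all $z$ and all $|v|\le1$,

$$
|z|\le\phi(z)+\frac{\sqrt M}2,\qquad\phi(z+v)\le\phi(z)+\phi'(z)v+\frac1{2\sqrt M}.
$$

Apply these inequalities pointwise to the partial sums of $v_{t_1},\dots,v_{t_M}$ and integrate. With $S_m=\{t_1,\dots,t_{m-1}\}$, this gives

$$
\Big\|\sum_mv_{t_m}\Big\|_1\le\sum_m\langle\psi_{S_m},v_{t_m}\rangle+\sqrt M .
$$

Now (9) follows from (8) and $M^{-1/2}\le\varepsilon$.

*Step 3: Random regions perform the averaging.* Let $\zeta_j\in\mathbb Z_M$ be the region of user $j$. For each $T$ as above, put $i=i_{t^*}$ and fix a bijection $e:\mathbb Z_M\to T$ with $e(0)=t^*$. Give region $m$ the index $e(m-\zeta_i)$, and define the mixed profiles

$$
X_j=x_j^{\,e(\zeta_j-\zeta_i)},\qquad Y_j=y_j^{\,e(\zeta_j-\zeta_i)} .
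$$

The region of user $i$ receives the index $t^*$. The indices received by the users $j\ne i$ are independent and uniform on $T$.

For each $j\ne i$, couple the laws of $X_j$ and $Y_j$ by matching the lists $(x^t_j)_{t\in T}$ and $(y^t_j)_{t\in T}$ in increasing order. The expected distance under this coupling is

$$
\int_0^1\big|\Pr(X_j>a)-\Pr(Y_j>a)\big|\,da=\int_0^1\Big|\frac1M\sum_{t\in T}v_t(j,a)\Big|\,da .
$$

Take these couplings independently over $j$. This preserves the law of $X$ and the law of $Y$. Assumption 1, (6) and (9) then give

$$
\mathbb EP_i(X)-\mathbb EP_i(Y)\le g_{t^*}-19\varepsilon+\frac1N\le g_{t^*}-18\varepsilon .
$$

Return to the original joint definition of $X$ and $Y$. Changing the index of one user changes $P_i(X)-P_i(Y)$ by at most $2/N$. By Theorem 2,

$$
P_i(X)-P_i(Y)\le g_{t^*}-17\varepsilon\tag{10}
$$

except with probability $e^{-\varepsilon^2N/2}$. There are at most $n^M$ sets $T$. By (7), inequality (10) holds for all of them with probability at least $1-e^{-\varepsilon^2N/4}$. Fix a division for which it does, and fix any $\varepsilon$-certificate system for that division.

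*Step 4: One user measures a price.* Call user $i$ a *sensor with threshold $\theta$* if, up to an additive constant,

$$
V_i(a)=\frac\varepsilon8a^2-\theta a\qquad\text{on }[0,1].
$$

This is an HVAC cost. At an $\varepsilon$-Nash equilibrium $l$, comparison with the actions 0 and 1 gives

$$
(P_i(l)-\theta)\,l_i\le\varepsilon,\qquad
(\theta-P_i(l))(1-l_i)\le\varepsilon+\frac\varepsilon8+\frac1N\le\frac{5\varepsilon}4 .
$$

Consequently,

$$
l_i\ge\tfrac12\ \Rightarrow\ P_i(l)\le\theta+\tfrac52\varepsilon,\qquad
l_i\le\tfrac12\ \Rightarrow\ P_i(l)\ge\theta-\tfrac52\varepsilon.\tag{11}
$$

For each $t$, define two cost profiles.

- In $V^{t,+}$, user $i_t$ is a sensor with threshold $P_{i_t}(x^t)-3\varepsilon$, and every other user $j$ is stubborn at $x^t_j$.
- In $V^{t,-}$, user $i_t$ is a sensor with threshold $P_{i_t}(y^t)+3\varepsilon$, and every other user $j$ is stubborn at $y^t_j$.

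The sensor's own action moves its price by at most $1/N\le\varepsilon/8$. By (11), it consumes less than $1/2$ in every $\varepsilon$-Nash equilibrium of $V^{t,+}$, and more than $1/2$ in every $\varepsilon$-Nash equilibrium of $V^{t,-}$. For these two cost profiles, choose accepted action profiles and labels $\omega_t^+$ and $\omega_t^-$.

*Step 5: Cut and paste.* Suppose that $n>(M-1)W^2$. Then some set $T$ of $M$ indices shares one pair of labels $(\omega^+,\omega^-)$. Take $t^*$, $i$, $X$ and $Y$ from Step 3 for this $T$.

In the region with index $t$, use the costs and the accepted actions from $V^{t,+}$. Every region accepts under $\omega^+$, so the resulting action profile $l^+$ is an $\varepsilon$-Nash equilibrium for the resulting costs.

User $i$ is still the sensor of $V^{t^*,+}$, and it still consumes less than $1/2$. By (11), $P_i(l^+)\ge P_i(x^{t^*})-\frac{11}2\varepsilon$. Each region contains at most one sensor, so $l^+$ differs from $X$ in at most $M$ coordinates. By (6),

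$$
P_i(X)\ge P_i(x^{t^*})-6\varepsilon .
$$

The same construction with $V^{t,-}$ and $\omega^-$ gives

$$
P_i(Y)\le P_i(y^{t^*})+6\varepsilon .
$$

Hence $P_i(X)-P_i(Y)\ge g_{t^*}-12\varepsilon$, which contradicts (10).

It follows that $W^2\ge n/M$. Finally, $\log n\ge\varepsilon^4L/8-1$ and $\log M\le1+2\log(1/\varepsilon)$. These inequalities give (5). $\square$

**Corollary 1.** Suppose that Assumption 1 holds and $\varepsilon\in(0,1/2]$. Place the users uniformly at random on the $N$ nodes of a connected graph of cutwidth $w$. With probability at least $1-e^{-\varepsilon^2N/4}$, every protocol that finds an $\varepsilon$-Nash equilibrium for all HVAC cost profiles has load at least

$$
\frac1w\Big(\frac{\varepsilon^6}{16}\log K(10\varepsilon)-1\Big).
$$

*Proof:* Give the users independent uniform keys $u_j\in[0,1)$. Place them, by increasing key, along a node order of width $w$. This placement is uniform. The regions $\zeta_j=\lfloor Mu_j\rfloor$ are distributed as in Theorem 4, and they are intervals of the order.

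At most $(M-1)w\le\varepsilon^{-2}w$ links join different regions. A protocol with load $b$ therefore gives a certificate system with $\log W\le\varepsilon^{-2}wb$. Apply (5) and the inequality $\varepsilon^2\log(2/\varepsilon)\le1$. $\square$

### C. Characterization of Scalable Games

Consider a sequence of price systems that satisfy Assumption 1, with $N\to\infty$. Let $K_N(\varepsilon)$ be their aggregate dimensions. Let $B_N(\varepsilon)$ be the optimal load for Problem 1, maximized over connected graphs on the users. In the next statement, all constants may depend on $\varepsilon$, and only sufficiently large $N$ are considered.

**Corollary 2.**

(a) The following are equivalent.

1. For every $\varepsilon>0$, $K_N(\varepsilon)$ is bounded in $N$.
2. For every $\varepsilon>0$ and $M$, all divisions into $M$ regions admit $\varepsilon$-Nash protocols whose interregional traffic is bounded independently of $N$ and of the division.

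When these hold, for every $\varepsilon>0$ the filter (1) reaches an $\varepsilon$-Nash equilibrium on every connected graph, with a number of signals per link that is bounded in $N$.

(b) Take any one of the growth classes $(\log N)^{O(1)}$, $N^{o(1)}$ and $o(N)$, understood as upper bounds. Then $B_N(\varepsilon)$ lies in this class for every $\varepsilon>0$ if and only if $\log K_N(\varepsilon)$ lies in it for every $\varepsilon>0$.

*Proof:* It suffices to consider $\varepsilon\le1/2$. For fixed $\varepsilon$, condition (2) holds for large $N$.

In (a), Theorem 3(a) shows that 1 implies 2. Theorem 4 shows that 2 implies 1, because the event in that theorem has positive probability. The last claim is Theorem 3(c).

In (b), one direction is Theorem 3(b), and the other is Corollary 1 applied to a path. $\square$

## VI. EXAMPLES

### A. A Common Price

If all users face a 1-Lipschitz function of the mean consumption, then $K(\varepsilon)=1$. This is the structure studied in [1]. Theorem 3 applies however many equilibria the game has.

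### B. Locational Prices

Let

$$
P_i(l)=\varphi_i\Big(\frac1N\sum_ja_{ij}l_j\Big),
$$

where $|a_{ij}|\le1$ and each $\varphi_i$ is 1-Lipschitz. The matrix $(a_{ij})$ may be dense, nonsymmetric and of full rank. Tracking either the action profile or these weighted sums requires $N$ numbers per message.

However, $K(\varepsilon)\le N$. Under (2), Theorem 3 finds an $\varepsilon$-Nash equilibrium on every connected graph with a total of $O(\varepsilon^{-8}\log^4N)$ bits per link.

### C. Prices That Need Many Aggregates

Let $m$ be an even divisor of $N$. Split the users into $m$ equal zones with mean consumptions $z_1,\dots,z_m$, and take the common price

$$
P(l)=\frac1m\sum_{b=1}^{m/2}z_{2b-1}z_{2b}.
$$

Assumption 1 holds. The coordinates $\frac1m\sum_b\pm z_b$ and Lemma 1 give $K(\varepsilon)\le2^m$. We show that $\log2K(\varepsilon)=\Theta(m)$ for $\varepsilon\le1/100$.

By the Gilbert–Varshamov bound, there are at least $2^{m/12}$ binary words of length $m/2$ with pairwise Hamming distance at least $m/8$. Use these words as the consumptions of the odd zones. Given a representation with $k$ aggregates, apply Lemma 2 to the users in the odd zones, with $Z=\{0,1\}$ and $\gamma=1/32$. The net has at most $(2k+1)^{1420}$ points.

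Suppose that two words $x$ and $x'$ share a net point. For any common consumption of the even zones, their aggregates differ by at most $1/32$. Their prices then differ by at most $1/32+2\varepsilon<1/16$.

After exchanging the words if necessary, there are at least $m/16$ positions with $x_b=1$ and $x'_b=0$. Let exactly the corresponding even zones consume 1, and the other even zones consume 0. The prices now differ by at least $1/16$, a contradiction. Hence $(2k+1)^{1420}\ge2^{m/12}$.

For $m=N$ and fixed $\varepsilon\le1/1000$, Corollary 1 shows that this smooth, nondecreasing, common price needs $\Omega(N)$ bits on some link of almost every path.

**Remark 3.** The case $m=N$ shows that the converse cannot be extended to randomized protocols with a constant failure probability. Repeat the proof of Lemma 3 with $P$ in place of $\sigma$, with $p_i(s)=s$, and with an $\eta^2$-grid of $[0,1]$ as the net. This gives a list whose length depends only on $\varepsilon$. Each value $P(\tau(\pi))$ is half of an average over pairs of users. With shared randomness, polling a number of pairs that depends only on $\varepsilon$ estimates all residuals within $\eta$ with probability $0.99$.

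## VII. CONCLUSIONS AND FUTURE WORK

For public prices with individual influence at most $1/N$, the communication needed for deterministic Nash seeking is determined by the logarithm of the aggregate dimension. This holds on worst-case graphs and on typical paths, up to powers of $1/\varepsilon$, a factor $\log^3N$ and a constant factor in the accuracy. Bounded interregional traffic at every accuracy is possible exactly for games that are approximately aggregate games with boundedly many aggregates. In this sense the structural assumption of [1], extended to several aggregates, is necessary.

The following questions are not settled here.

1. The exponents of $\varepsilon$ and $\log N$ have not been optimized, and the protocols use large public tables. Strategies with similar loads and modest local computation would be needed in practice.
2. By Remark 3, randomized protocols with a constant failure probability solve a strictly larger class of games. This class remains to be characterized.
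3. The model has one time slot and no user with a large individual influence. Extensions to consumption schedules and to markets with a few dominant users remain open.
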